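# Optimal Hidden Markov Watermarks for Correlation Detection under Markovian Packet Drops

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study physical watermarks that combine a stationary Gaussian input with packet drops in an LQG control system. The design problem, posed by Weerakkody, Ozel and Sinopoli, is to maximize the mean of a correlation statistic under a cost budget. The input is generated by a hidden Markov model (HMM) with spectral radius at most $\bar\rho$. They solved a surrogate problem, with a different constraint, for IID drops. We first solve the surrogate for two-state Markovian drops of finite cost, a case they left open. We then treat the original problem for such drops and $0<\bar\rho<1$. With $r$ hidden states, the optimum is given by a largest eigenvalue maximized over $r$ poles. For $r\ge2$ it lies between $1$ and $r$ times the surrogate optimum, and the factor $r$ is sharp. As $r\to\infty$ it tends to a limit independent of $\bar\rho$, and we find the exact rate and constant. For scalar plants with IID drops we obtain an optimal HMM for every $r$. Finally, if drops are optional and the drop-free LQG input is nonzero, then for all large $r$ the mean correlation is maximized by dropping nothing.

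## I. Introduction

A controller that trusts its sensors can be blinded by an adversary who replays or simulates measurements. Physical watermarking [2] counters this threat by adding a secret random signal to the control input and checking that the plant's response appears in the data. The signal raises the control cost, so its distribution should be optimized.

Independent and identically distributed (IID) Gaussian watermarks were optimized in [3], and watermarks generated by an HMM in [4]. Packet drops were proposed as a watermark in [5]. The work closest to ours is [1], which combines drops with a Gaussian input and maximizes the mean of a correlation statistic. Its main result, [1, Theorem 12], yields an HMM with two hidden states, found by solving a semidefinite program at each frequency and each drop probability. Later work uses IID watermarks in online design [6], quickest detection [7] and controller co-design [8]; see also the survey [9]. We know of no later strengthening of [1, Theorem 12].

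However, that theorem has two restrictions. First, the drops must be IID. Markovian drops with a stationary input are left open in [1, Remark 10]. Second, the spectral radius constraint is replaced, for tractability, by a condition on the autocovariance. The loss caused by this replacement is not determined.

We remove both restrictions, for drop parameters of finite cost.

1. Theorem 2 solves the surrogate problem for Markovian drops. One linear matrix inequality replaces the frequency search.
2. Theorem 3, the main result, treats the original constraint with $0<\bar\rho<1$. It characterizes the optimum for each order $r$, compares it sharply with the surrogate, and gives its exact asymptotics. Theorem 4 makes the solution explicit for scalar plants with IID drops.
3. Theorem 6 optimizes the drop parameters for large $r$, when drops are optional and the drop-free LQG input is nonzero.

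Several tools come from elsewhere. The moment recursions are standard for Markov jump systems [11]. The reduction to one frequency in Theorem 2 follows [4], [1], and the reduction to an eigenvector appears for IID watermarks in [3], [6]. Our rate is a counterpart of the Kac–Murdock–Szegő and Parter laws for extreme Toeplitz eigenvalues [13]–[15], which correspond to placing all poles at zero. Szegő-type limit theorems for prescribed poles appear in [16], [17]. Here we need an extreme eigenvalue, optimized over the poles. The proof of Theorem 4 uses Clark's quadrature [18], and is related to computations of numerical radii of compressed shifts [20], [21].

## II. System Model

We use the model of [1]:

$$x_{k+1}=Ax_k+Bu_{k,c}+w_k,\qquad y_k=Cx_k+v_k. \tag{1}$$

Here $x_k\in\mathbb R^n$ and $u_{k,c}\in\mathbb R^p$. The noises $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,R)$ are independent IID sequences with $Q,R\succ0$. The pair $(A,B)$ is controllable and $(A,C)$ is observable. A Kalman filter that knows the applied inputs produces the estimate $\hat x_k=\hat x_{k|k}$. All processes are in steady state, and the cost is

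$$\bar J=\mathbb E\big[\|x_k\|_W^2+\|u_{k,c}\|_U^2\big],\qquad W,U\succ0.$$

We write $\|x\|_W^2=x^TWx$, $|x|$ for the Euclidean norm, $h^H$ for the conjugate transpose, and $j=\sqrt{-1}$. The unit circle is $\mathbb T$, with normalized arc length $\sigma$.

### A. Control with Markovian Drops

A packet is delivered when $\eta_k=1$ and dropped when $\eta_k=0$. The process $\{\eta_k\}$ is a stationary Markov chain, independent of the noises, with transition probabilities

$$p_{01}=\alpha,\quad p_{00}=1-\alpha,\quad p_{10}=\beta,\quad p_{11}=1-\beta,$$

where $0<\alpha\le1$ and $0\le\beta\le1$. Its stationary law is $\pi_0=\beta/(\alpha+\beta)$, $\pi_1=1-\pi_0$. Drops are IID when $\alpha+\beta=1$. The pair $(1,0)$ describes a drop-free network.

We call $(\alpha,\beta)$ *admissible* if there are $S_0,S_1\succeq0$ with

$$
\begin{aligned}
S_i&=W+p_{i0}A^TS_0A+p_{i1}\big(A_1^TS_1A_1+L^TUL\big),\\
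L&=-(B^TS_1B+U)^{-1}B^TS_1A,
\end{aligned}\tag{2}
$$

where $A_1=A+BL$. We also put $A_0=A$. These are the steady-state Riccati equations of [10], and their solvability is the finite-cost setting of [1]. Let $J$ be the cost of the input $\eta_kL\hat x_k$.

### B. The Joint Watermark

The applied input is $u_{k,c}=\eta_k(L\hat x_k+\Delta u_k)$. The watermark $\Delta u$ is independent of $(\eta,w,v)$. It is the zero-mean stationary output of an HMM of order $r$:

$$\zeta_{k+1}=A_\omega\zeta_k+\psi_k,\qquad \Delta u_k=C_h\zeta_k, \tag{3}$$

with $\zeta_k\in\mathbb R^r$ and IID $\psi_k\sim\mathcal N(0,\Psi)$, $\Psi\succeq0$. Its autocovariance is $\Gamma(d)=\mathbb E[\Delta u_k\Delta u_{k+d}^T]$.

## III. Attack Model

As in [1], the attacker may know the model and may replace every measurement, but cannot read the applied inputs. The counterfeit outputs $y_k^v$ are independent of $(\eta,\Delta u)$. This describes a simulated copy of the plant, and approximates a replay with a long delay.

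## IV. A Correlation Detector

The defender computes the response to the watermark alone:

$$x'_{k+1}=Ax'_k+Bu'_k,\qquad u'_k=\eta_k(Lx'_k+\Delta u_k),\qquad y'_k=Cx'_k. \tag{4}$$

The detection statistic is $y_k^Ty'_k$. Under attack its mean is zero. The design problem of [1] is to maximize its mean in normal operation:

$$\underset{A_\omega,\,C_h,\,\Psi}{\text{maximize}}\ \ \mathbb E[y_k^Ty'_k]\qquad\text{subject to}\quad \bar J\le\delta,\quad \rho(A_\omega)\le\bar\rho. \tag{5}$$

The drop parameters are held fixed until Section VII.

One matrix function describes this problem. Let $O_0,O_1$ solve $O_i=C^TC+\sum_lp_{il}A_l^TO_lA_l$, and define

$$\Sigma=\pi_1(B^TS_1B+U),\qquad \mathcal A=\begin{bmatrix}p_{00}A_0&p_{10}A_0\\ p_{01}A_1&p_{11}A_1\end{bmatrix},$$

$$\mathcal B=\begin{bmatrix}0\\ B\Sigma^{-1/2}\end{bmatrix},\qquad \mathcal C=\begin{bmatrix}0&\pi_1\Sigma^{-1/2}B^TO_1\end{bmatrix},\qquad N_d=\mathcal C\mathcal A^d\mathcal B,$$

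$$G(z)=N_0+\sum_{d\ge1}\big(N_dz^d+N_d^T\bar z^d\big),\qquad |z|\le1. \tag{6}$$

By Bochner's theorem, $\Xi(d)=\Sigma^{1/2}\Gamma(d)\Sigma^{1/2}$ equals $\int_{\mathbb T}z^d\,d\nu(z)$ for a positive semidefinite matrix measure $\nu$.

**Lemma 1.** *Let $(\alpha,\beta)$ be admissible. Then $O_0,O_1$ exist uniquely and $\mathcal A$ is Schur stable. For every zero-mean, square-integrable stationary $\Delta u$ independent of $(\eta,w,v)$,*

$$\bar J-J=\mathbb E\big[\|x'_k\|_W^2+\|u'_k\|_U^2\big]=\mathbb E\|\Delta u_k\|_\Sigma^2=\operatorname{tr}\nu(\mathbb T), \tag{7}$$

$$\mathbb E[y_k^Ty'_k]=\mathbb E|Cx'_k|^2=\operatorname{tr}N_0\Xi(0)+2\sum_{d\ge1}\operatorname{tr}N_d\Xi(d)=\int\operatorname{tr}(G\,d\nu). \tag{8}$$

The proof is in Appendix A. By (7), the cost does not depend on how the watermark is correlated over time.

The function $G$ is Hermitian and harmonic, and $G(\bar z)=\overline{G(z)}$. On $\mathbb T$ it is rational in $z$. It is also positive semidefinite, because (8) is nonnegative for every sinusoidal input with random phase. Define

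$$\tilde\lambda=\max_{|z|=\bar\rho}\lambda_{\max}G(z),\qquad \lambda_\infty=\max_{|z|=1}\lambda_{\max}G(z).$$

By the maximum principle applied to $h^HG(z)h$, these are also the maxima over the corresponding closed discs.

## V. The First Watermark Design

We begin with the surrogate used in [1]. It allows any order $r$ and replaces $\rho(A_\omega)\le\bar\rho$ by the following condition.

**Assumption 1.** The sequence $\bar\rho^{-|d|}\Gamma(d)$ is an autocovariance function.

**Theorem 2.** *Let $(\alpha,\beta)$ be admissible, $\delta\ge J$ and $0<\bar\rho\le1$. The surrogate problem has value $(\delta-J)\tilde\lambda$. If $|a|=\bar\rho$, $|h|=1$ and $h^HG(a)h=\tilde\lambda$, then an optimal HMM is*

$$
\begin{gathered}
A_\omega=\begin{bmatrix}\operatorname{Re}a&-\operatorname{Im}a\\ \operatorname{Im}a&\operatorname{Re}a\end{bmatrix},\qquad \Psi=(1-\bar\rho^2)I,\qquad \operatorname{Cov}\zeta_0=I,\\
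C_h=\sqrt{\delta-J}\;\Sigma^{-1/2}\begin{bmatrix}\operatorname{Re}h&\operatorname{Im}h\end{bmatrix}.
\end{gathered}\tag{9}
$$

*Moreover, with $F=\bar\rho\mathcal A$, the number $\tilde\lambda$ is the infimum of those $\lambda$ for which some symmetric $X$ satisfies*

$$\begin{bmatrix}F^TXF-X&F^T(X\mathcal B+\mathcal C^T)\\ (\mathcal B^TX+\mathcal C)F&\mathcal B^TX\mathcal B+N_0-\lambda I\end{bmatrix}\prec0. \tag{10}$$

*Proof.* Assumption 1 gives $\Xi(d)=\int(\bar\rho z)^d\,d\tilde\nu$ for $d\ge0$, with $\tilde\nu$ positive semidefinite. By (7) and (8),

$$\mathbb E[y_k^Ty'_k]=\int\operatorname{tr}\big(G(\bar\rho z)\,d\tilde\nu\big)\le\tilde\lambda\operatorname{tr}\Xi(0)\le(\delta-J)\tilde\lambda.$$

The model (9) has $\Xi(d)=(\delta-J)\operatorname{Re}(a^dhh^H)$ for $d\ge0$. Its measure $\tilde\nu$ has mass $(\delta-J)hh^H/2$ at $a/\bar\rho$ and the conjugate mass at $\bar a/\bar\rho$. Hence it is feasible and gives equality.

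For (10) we use the strict Kalman–Yakubovich–Popov lemma [12, Theorem 2]. For Schur stable $F$ and real symmetric $\Pi$, it states that the following are equivalent:

- The Hermitian form of $\Pi$ is negative at $\big((\bar zI-F)^{-1}\mathcal Bh,\ h\big)$ for all $z\in\mathbb T$ and $h\ne0$.
- Some symmetric $X$ satisfies $\Pi+[F\ \ \mathcal B]^TX[F\ \ \mathcal B]-\operatorname{diag}(X,0)\prec0$.

Let $\Pi$ be the matrix in (10) at $X=0$. The form in the first condition is then $h^H(G(\bar\rho z)-\lambda I)h$. So (10) is feasible exactly when $\lambda>\tilde\lambda$. ∎

For $\alpha+\beta=1$, this recovers the design of [1, Theorem 12].

## VI. The Second Watermark Design

We now treat (5) itself, with $0<\bar\rho<1$. For $|a|<1$ let

$$b_a(z)=\frac{z-a}{1-\bar az},\qquad P_a(\theta)=\frac{1-|a|^2}{|e^{j\theta}-a|^2}=\frac{d}{d\theta}\arg b_a(e^{j\theta}).$$

For a list $\mathbf a=(a_1,\dots,a_r)$, let $\mathcal K_{\mathbf a}$ be the space of polynomials of degree at most $r-1$ divided by $q(z)=\prod_i(1-\bar a_iz)$. The Takenaka–Malmquist functions

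$$e_i(z)=\frac{\sqrt{1-|a_i|^2}}{1-\bar a_iz}\prod_{l<i}b_{a_l}(z) \tag{11}$$

form an orthonormal basis of $\mathcal K_{\mathbf a}$ in $L^2(\sigma)$ [19, Section 2.8]. Let $\mathcal P_r$ be the compact set of lists that satisfy $|a_i|\le\bar\rho$ and are closed under conjugation, counting multiplicity. Define

$$\lambda_r=\max_{\mathbf a\in\mathcal P_r}\lambda_{\max}\Big[\int\bar e_i\,G\,e_l\,d\sigma\Big]_{i,l=1}^r=\max_{\mathbf a\in\mathcal P_r}\ \max_{0\ne f\in\mathcal K_{\mathbf a}^p}\frac{\int f^HGf\,d\sigma}{\int|f|^2\,d\sigma}. \tag{12}$$

The asymptotics of $\lambda_r$ depend on the zeros of

$$\mu(\theta)=\lambda_{\min}M(\theta),\qquad M(\theta)=\lambda_\infty I-G(e^{j\theta})\succeq0.$$

Since $\det M$ is rational in $e^{j\theta}$, either $\mu\equiv0$ or $\mu$ has finitely many zeros $\theta_i$ modulo $2\pi$. By Rellich's theorem [22, Section II.6], an analytic Hermitian matrix function of a real variable locally has analytic eigenvalues and unit eigenvectors. In the second case it follows that

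$$\mu(\theta)=(\kappa_i+o(1))(\theta-\theta_i)^{2s_i}\qquad(\theta\to\theta_i), \tag{13}$$

with $\kappa_i>0$ and integers $s_i\ge1$. Put $s=\max_is_i$, and

$$D(\theta)=\max_{|a|\le\bar\rho}\frac{P_a(\theta)+P_{\bar a}(\theta)}2,\qquad c_s=\inf_{0\ne\phi\in C_c^\infty(0,1)}\frac{\int|\phi^{(s)}|^2}{\int|\phi|^2}.$$

The $c_s$ are the Wirtinger–Sobolev constants [15]. In particular, $c_1=\pi^2$.

**Theorem 3.** *Let $(\alpha,\beta)$ be admissible, $\delta\ge J$ and $0<\bar\rho<1$.*

1. *Problem (5) with $r$ hidden states has value $(\delta-J)\lambda_r$. It has an optimal solution with $\Psi$ of rank one.*
2. *For $r\ge2$ we have $\tilde\lambda\le\lambda_r\le r\tilde\lambda$. For each such $r$ and each $\bar\rho$, the supremum of $\lambda_r/\tilde\lambda$ over plants and weights is $r$.*
3. *The sequence $\lambda_r$ is nondecreasing and tends to $\lambda_\infty$. No input as in Lemma 1 with $\bar J\le\delta$ has mean correlation above $(\delta-J)\lambda_\infty$. Also $\tilde\lambda<\lambda_\infty$, unless an IID input already attains this bound.*
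4. *If $\mu\equiv0$, then $\lambda_r=\lambda_\infty$ for all large $r$. Otherwise*

$$\lim_{r\to\infty}r^{2s}(\lambda_\infty-\lambda_r)=c_s\min_{i:\,s_i=s}\frac{\kappa_i}{D(\theta_i)^{2s}}. \tag{14}$$

The proof is in Appendix B. When the peaks of $\lambda_{\max}G$ are quadratic, the gap is asymptotic to $\pi^2\min_i\kappa_i/(rD(\theta_i))^2$. The designs that achieve (14) repeat one pair of poles, chosen to attain $D(\theta_i)$.

For scalar plants with IID drops, the maximization over poles can be done exactly. If $A=0$, then $G$ is constant and an IID input is optimal. The remaining case is as follows.

**Theorem 4.** *In Theorem 3, let $n=p=1$, $\alpha+\beta=1$ and $A\ne0$. Put $a_0=|A+\pi_1BL|$. Let $\varphi_r\in(0,\pi)$ be the unique solution of*

$$\arctan\Big(\frac{1+a_0}{1-a_0}\tan\frac{\varphi}2\Big)+r\arctan\Big(\frac{1+\bar\rho}{1-\bar\rho}\tan\frac{\varphi}2\Big)=\frac\pi2. \tag{15}$$

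*Then $\lambda_r=G(\operatorname{sgn}(A)e^{j\varphi_r})$. An optimal HMM has all $r$ poles at $\operatorname{sgn}(A)\bar\rho$.*

*Proof.* The number $A_1=AU/(U+B^2S_1)$ has the sign of $A$. For $d\ge1$,

$$N_d=N_0\,\pi_1A_1(\pi_0A+\pi_1A_1)^{d-1},\qquad N_0>0.$$

Hence $0<a_0<1$ by Lemma 1. Replacing $z$ by $-z$ if necessary, we may assume $A>0$. Then

$$G(e^{j\theta})=N_0\Big[1+\frac{\pi_1A_1}{a_0}\big(P_{a_0}(\theta)-1\big)\Big].$$

It therefore suffices to maximize the quotient in (12) with $P_{a_0}$ in place of $G$.

Fix $\mathbf a\in\mathcal P_r$ and let $\Theta=b_{a_0}b_{a_1}\cdots b_{a_r}$. Clark's theorem [18], [19] states that, for every $\omega\in\mathbb T$ and $g\in\mathcal K_{(a_0,\mathbf a)}$,

$$\int|g|^2d\sigma=\sum_{\Theta(z)=\omega}\frac{|g(z)|^2}{|\Theta'(z)|}.$$

The sum runs over $r+1$ distinct nodes on $\mathbb T$. Choose $\varphi\in(0,\pi)$ so that

$$\sum_{i=0}^r\int_{-\varphi}^{\varphi}P_{a_i}(\theta)\,d\theta=2\pi, \tag{16}$$

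and take $\omega=\Theta(e^{j\varphi})$. The nodes are then $e^{\pm j\varphi}$ and $r-1$ points $e^{j\theta}$ with $\varphi<|\theta|\le\pi$.

For $f\in\mathcal K_{\mathbf a}$, Clark's formula applies to both $f$ and $f/(1-a_0z)$. So $\int P_{a_0}|f|^2d\sigma/\int|f|^2d\sigma$ is a weighted average of the values of $P_{a_0}$ at the nodes. It is at most $P_{a_0}(\varphi)$. Equality holds when the numerator of $f$ vanishes at the other $r-1$ nodes.

It remains to minimize $\varphi$. The function $a\mapsto\int_{-\varphi}^\varphi P_a\,d\theta$ is harmonic, so its maximum over $|a|\le\bar\rho$ is attained on the boundary. The Poisson kernel decreases with angular distance from $\arg a$, so the maximum is attained at $a=\bar\rho$. Thus $\varphi$ is smallest when $a_1=\dots=a_r=\bar\rho$. For this list, (16) becomes (15). ∎

**Remark 5.** In [1], the bound $\bar\rho$ is meant to limit prediction of the watermark. Theorem 3 shows that, when the order is unrestricted, this bound does not affect the supremum in (5). The improved designs can be more strongly correlated at short lags than (9). A designer who wants the stronger decorrelation of Assumption 1 should use Theorem 2.

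## VII. Design of the Drop Process

Suppose now that the network is reliable and the defender chooses $(\alpha,\beta)$. A star marks the quantities of the drop-free pair $(1,0)$, such as $J_*$, $S_*$, $L_*$, $\Sigma_*$ and $\lambda_r^*$.

**Theorem 6.** *Let $\delta>J_*$ and $0<\bar\rho<1$.*

1. *Every admissible pair has $J\ge J_*$ and $\lambda_\infty\le\lambda_\infty^*$. Hence the supremum of (5) over all admissible pairs and all orders is $(\delta-J_*)\lambda_\infty^*$.*
2. *Suppose the drop-free LQG input is not identically zero. Then there is $r_0$ such that, for every $r\ge r_0$ and every admissible pair with $\beta>0$ and $J\le\delta$,*

$$(\delta-J)\lambda_r<(\delta-J_*)\lambda_r^*.$$

The proof is in Appendix C. The order $r_0$ does not depend on the pair, so the result also covers very rare drops and very long bursts.

**Remark 7.** Theorem 6 concerns the mean correlation at large order. It does not conflict with the simulations in [1], which report better detection probabilities with drops for IID and two-state inputs.

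## VIII. A Numerical Example

Take $A=B=C=W=1$, $U=90$, $\bar\rho=1/2$ and no drops. Then $S_*=10$ and $a_0=0.9$. Theorems 2–4 give the following mean correlations at equal cost, relative to the best IID input.

| Design | Relative mean correlation |
|---|---|
| Best IID input | 1 |
| Design of [1, Theorem 12] | 2.64 |
| Optimum of (5), $r=2$ | 4.87 |
| Optimum of (5), $r=3$ | 6.71 |
| Optimum of (5), $r=4$ | 8.23 |
| Limit $r\to\infty$ | 19 |

For $r=2$, the optimal input is white noise filtered by a multiple of $(1+z)/(1-z/2)^2$, where $z$ is the unit delay. Its autocorrelation at lag $d\ge0$ is $2^{-d}(1+3d/4)$. It meets the spectral radius constraint and violates Assumption 1.

## IX. Conclusion and Future Work

We extended the design of [1] to Markovian drops and characterized the optimum under the original spectral radius constraint. At fixed drop parameters, the surrogate can lose a factor arbitrarily close to $r$, and no more. For a general plant and a fixed order, (12) still requires a search over poles, and we do not give an efficient algorithm for it. Other open questions are an explicit bound on $r_0$ and the value of intentional drops on a network that already loses packets.

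## Appendix A: Proof of Lemma 1

*Step 1: Establish stability.* The map $\mathcal T(X)_i=\sum_lp_{il}A_l^TX_lA_l$ on pairs of matrices preserves the semidefinite order. By (2), for some $c\in(0,1)$,

$$S_i\succeq W,\qquad \mathcal T(S)_i\preceq S_i-W\preceq(1-c)S_i.$$

So $\mathcal T^d\to0$ geometrically, which gives existence and uniqueness of $O_0,O_1$. With $\Phi_d=A_{\eta_d}\cdots A_{\eta_1}$, induction gives

$$\mathbb E[\Phi_d^T\Phi_d\mid\eta_0=i]=\mathcal T^d(I,I)_i,\qquad \mathbb E[1_{\{\eta_d=l\}}\Phi_d\mid\eta_0=i]=[\mathcal A^d]_{li},$$

where blocks are indexed by $0$ and $1$. By Cauchy–Schwarz, $\mathcal A$ is Schur stable. The series

$$x'_k=\sum_{d\ge1}A_{\eta_{k-1}}\cdots A_{\eta_{k-d+1}}\,\eta_{k-d}B\,\Delta u_{k-d} \tag{17}$$

converges in mean square, as does the corresponding response to the noises.

*Step 2: Separate the watermark from the noise.* Let $(x^0,u^0)$ be the closed-loop state and applied input with $\Delta u=0$, under the same drops and noises. The estimation error does not depend on the input, so $x=x^0+x'$ and $u_c=u^0+u'$. Given $\eta$, the processes $(x^0,u^0,v)$ and $(x',u')$ are independent with mean zero. This proves the first equalities in (7) and (8).

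*Step 3: Compute the cost.* Let $\mathcal G_k$ be generated by the whole sequence $\Delta u$ and by $\{\eta_t:t<k\}$. On $\{\eta_{k-1}=i\}$, equation (2) gives

$$\mathbb E\big[\|x'_k\|_W^2+\|u'_k\|_U^2+\|x'_{k+1}\|_{S_{\eta_k}}^2\,\big|\,\mathcal G_k\big]=\|x'_k\|_{S_i}^2+p_{i1}\|\Delta u_k\|^2_{B^TS_1B+U}.$$

The cross term vanishes because $UL+B^TS_1A_1=0$. Taking expectations and using stationarity proves (7).

*Step 4: Compute the correlation.* The same calculation with $O_i$ in place of $S_i$ gives

$$\mathbb E|Cx'_k|^2=\pi_1\mathbb E\|\Delta u_k\|^2_{B^TO_1B}+2\,\mathbb E[\eta_k\Delta u_k^TB^TO_1A_1x'_k].$$

By (17) and Step 1,

$$\mathbb E[\eta_kA_1x'_k\mid\Delta u]=\pi_1\sum_{d\ge1}[\mathcal A^d]_{11}B\,\Delta u_{k-d}.$$

Substitution gives the series in (8). Integrating (6) term by term gives the last equality. ∎

## Appendix B: Proof of Theorem 3

*Step 1: Reduce to rational filters.* Consider a feasible HMM, and write $\Psi=\sum_lm_lm_l^T$. Then $\Sigma^{1/2}\Delta u$ has the law of a sum of independent scalar white noises passed through the filters

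$$f_l(z)=\Sigma^{1/2}C_h(I-zA_\omega)^{-1}m_l.$$

Thus $d\nu=\sum_lf_lf_l^H\,d\sigma$. By Cramer's rule, $f_l\in\mathcal K_{\mathbf a}^p$, where $\mathbf a\in\mathcal P_r$ lists the eigenvalues of $A_\omega$. Lemma 1 and (12) bound the objective by $(\delta-J)\lambda_r$.

Conversely, let $(\mathbf a,f)$ attain (12). The denominator $q$ is real, so $f=f_1+jf_2$, where $f_1,f_2\in\mathcal K_{\mathbf a}^p$ have real coefficients. Since $G(\bar z)=\overline{G(z)}$, each integral in the quotient (12) is the sum of its values at $f_1$ and $f_2$. We may therefore take $f$ real, say $f=q^{-1}\sum_{t<r}n_tz^t$. Scale it so that $\int|f|^2d\sigma=\delta-J$.

Let $\chi_k$ be unit Gaussian white noise filtered by $1/q$, and set

$$\zeta_k=(\chi_k,\dots,\chi_{k-r+1})^T,\qquad \Delta u_k=\Sigma^{-1/2}\sum_{t<r}n_t\chi_{k-t}.$$

This is an HMM whose companion matrix has eigenvalues $\mathbf a$ and whose noise covariance has rank one. It attains the bound, proving part 1.

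*Step 2: Compare with the surrogate.* Appending a pole at zero enlarges $\mathcal K_{\mathbf a}$, so $\lambda_r$ is nondecreasing. The model (9) gives $\tilde\lambda\le\lambda_2$.

Now write $f=\sum_ie_ih_i$ with $h_i\in\mathbb C^p$. On $\mathbb T$ we have $|e_i|^2=P_{a_i}$, and the Poisson formula gives $\int P_{a_i}G\,d\sigma=G(a_i)$. Since $G\succeq0$, the triangle and Cauchy–Schwarz inequalities yield

$$\Big(\int f^HGf\,d\sigma\Big)^{1/2}\le\sum_i\big(h_i^HG(a_i)h_i\big)^{1/2}\le\Big(r\tilde\lambda\sum_i|h_i|^2\Big)^{1/2}.$$

Hence $\lambda_r\le r\tilde\lambda$.

For sharpness we use Theorem 4, whose proof needs only (12) and Step 1. Take $A=B=C=W=1$, no drops, and $U\to\infty$. Then $S_*^2=S_*+U$ and $a_0=1-1/S_*\to1$. Also $G=N_0P_{a_0}$ on $\mathbb T$. Put

$$k_0=\frac{1+a_0}{1-a_0},\qquad k_1=\frac{1+\bar\rho}{1-\bar\rho},\qquad t=\tan\frac{\varphi_r}2.$$

Equation (15) reads $1/(k_0t)=\tan(r\arctan k_1t)$. As $k_0\to\infty$, this forces $t\to0$ and $k_0t^2\to1/(rk_1)$. Therefore

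$$\frac{\lambda_r}{N_0}=\frac{k_0(1+t^2)}{1+k_0^2t^2}\to rk_1,\qquad \frac{\tilde\lambda}{N_0}=\frac{1+a_0\bar\rho}{1-a_0\bar\rho}\to k_1.$$

This proves part 2.

The upper bound in part 3 follows from Lemma 1. If $\tilde\lambda=\lambda_\infty$, then for some unit vector $h$ the harmonic function $h^HGh$ attains its maximum $\lambda_\infty$ inside the disc. It is then constant, so $\lambda_{\max}N_0=\lambda_\infty$. An IID input, with $\Sigma^{1/2}\Delta u_k$ along a top eigenvector of $N_0$, then attains the bound. The convergence $\lambda_r\to\lambda_\infty$ will follow from part 4.

If $\mu\equiv0$, then $M$ is singular as a matrix of rational functions of $z$. It therefore has a nonzero polynomial null vector $f$. With all poles at zero, this gives $\lambda_r=\lambda_\infty$ for $r>\deg f$.

From now on assume $\mu\not\equiv0$. Write $D_i=D(\theta_i)$, and let $\Lambda$ be the right side of (14).

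*Step 3: Bound the gap from below, for all pole locations.* Suppose $r^{2s}(\lambda_\infty-\lambda_r)\to\Lambda'<\infty$ along a subsequence. We show that $\Lambda'\ge\Lambda$.

Since $M\succeq\mu I$, some component of an optimizer of (12) gives, after normalization, a scalar $f_r\in\mathcal K_{\mathbf a}$ with

$$\int|f_r|^2d\sigma=1,\qquad \int\mu|f_r|^2d\sigma\le\lambda_\infty-\lambda_r. \tag{18}$$

The list $\mathbf a\in\mathcal P_r$ may vary with $r$. Rescale near each zero of $\mu$:

$$F_{r,i}(t)=(2\pi r)^{-1/2}f_r\big(e^{j(\theta_i+t/r)}\big).$$

These functions are holomorphic for $|t|<r\log(1/\bar\rho)$. Let $z=e^{j(\theta_i+t/r)}$, with $t$ in a compact subset of $\mathbb C$. Uniformly in $|a|\le\bar\rho$, Taylor expansion gives

$$\log|b_a(z)|=-\frac{P_a(\theta_i)\operatorname{Im}t}{r}+O(r^{-2}),\qquad \frac{1-|a|^2}{|1-\bar az|^2}=P_a(\theta_i)\big(1+O(r^{-1})\big).$$

Because $\mathbf a$ is closed under conjugation, $\sum_lP_{a_l}(\theta_i)\le rD_i$. Cauchy–Schwarz gives $|f_r(z)|^2\le\sum_l|e_l(z)|^2$. With (11), these facts imply

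$$|F_{r,i}(t)|^2\le(1+o(1))\frac{D_i}{2\pi}\exp\big(2D_i\max\{0,-\operatorname{Im}t\}\big). \tag{19}$$

By Montel's theorem, along a further subsequence each $F_{r,i}$ converges locally uniformly to an entire function $F_i$.

By (13), $\mu(\theta)\ge c\min_i|\theta-\theta_i|^{2s}$ for some $c>0$, with distances taken modulo $2\pi$. By (18), the mass of $|f_r|^2d\sigma$ outside the arcs $|\theta-\theta_i|\le T/r$ is at most $(\Lambda'+o(1))/(cT^{2s})$. Letting $r\to\infty$ and then $T\to\infty$ gives

$$\sum_i\int_{\mathbb R}|F_i|^2dt=1. \tag{20}$$

For real $t\ne0$, the quantity $r^{2s}\mu(\theta_i+t/r)$ tends to $\kappa_it^{2s}$ if $s_i=s$, and to infinity if $s_i<s$. Fatou's lemma and (18) show that $F_i=0$ when $s_i<s$, and that

$$\sum_{i:\,s_i=s}\kappa_i\int_{\mathbb R}t^{2s}|F_i|^2dt\le\Lambda'. \tag{21}$$

By (19), $|e^{-jD_it/2}F_i(t)|$ is bounded by a constant times $e^{D_i|t|/2}$. The Paley–Wiener theorem [23, Theorem 19.3] states that an entire function with this growth, square integrable on $\mathbb R$, has Fourier transform supported in $[-D_i/2,D_i/2]$. Thus $\widehat F_i$ is supported in an interval of length $D_i$.

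By (21), $\widehat F_i$ lies in the Sobolev space $H^s(\mathbb R)$. It is therefore an $H^s$ limit of smooth functions compactly supported inside that interval. Rescaling the definition of $c_s$ and using Plancherel's theorem,

$$\int t^{2s}|F_i|^2dt\ge c_sD_i^{-2s}\int|F_i|^2dt.$$

Together with (20) and (21), this gives $\Lambda'\ge\Lambda$.

*Step 4: Construct matching filters.* Let $i$ attain the minimum in (14), put $z_i=e^{j\theta_i}$, and let $a$ attain $D_i$. Define

$$b(z)=\frac{b_a(z)b_{\bar a}(z)}{b_a(z_i)b_{\bar a}(z_i)}.$$

This function covers $\mathbb T$ twice, with $|b'|=P_a+P_{\bar a}>0$. So $b=1$ at $z_i$ and at exactly one other point $z'$, and $|b'(z_i)|=2D_i$.

By Rellich's theorem, there is an analytic unit eigenvector $h(\theta)$ near $\theta_i$ with $h^HMh=(\kappa_i+o(1))(\theta-\theta_i)^{2s}$. Hermite interpolation gives a vector polynomial $V$ of degree at most $3s+1$ such that

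$$V(e^{j\theta})=h(\theta)+O(|\theta-\theta_i|^{2s+1})\ \text{ near }\theta_i,\qquad V(z)=O(|z-z'|^{s+1})\ \text{ near }z'.$$

Fix $\phi\in C_c^\infty(0,1)$ with $\int|\phi|^2=1$, and set

$$N=\Big\lfloor\frac{r-3s-2}2\Big\rfloor,\qquad g_N(\omega)=\sum_{l=0}^N\phi(l/N)\omega^l,\qquad f=V\cdot(g_N\circ b).$$

The function $f$ has denominator $[(1-az)(1-\bar az)]^N$ and numerator of degree at most $2N+3s+1\le r-1$. It is allowed in (12), with $N$ copies of the pair $(a,\bar a)$ and the remaining poles at zero.

For each integer $k\ge0$, Parseval's identity and convergence of Riemann sums give

$$N^{2k-1}\int|1-\omega|^{2k}|g_N(\omega)|^2d\sigma(\omega)\to\int|\phi^{(k)}|^2.$$

Using this for $k$ and $k+1$, we see that the measures $N^{2k-1}|1-\omega|^{2k}|g_N|^2d\sigma$ converge weakly to a mass $\int|\phi^{(k)}|^2$ at $\omega=1$. Substituting $\omega=b(z)$, we obtain, for every continuous function $\tau$ on $\mathbb T$,

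$$N^{2k-1}\int\tau\,|1-b|^{2k}|g_N\circ b|^2d\sigma\to\Big(\frac{\tau(z_i)}{2D_i}+\frac{\tau(z')}{|b'(z')|}\Big)\int|\phi^{(k)}|^2.$$

Apply this first with $k=0$ and $\tau=|V|^2$, which equals $1$ at $z_i$ and $0$ at $z'$. Apply it next with $k=s$ and $\tau=V^HMV/|1-b|^{2s}$. This function extends continuously, with value $\kappa_i/(2D_i)^{2s}$ at $z_i$ and $0$ at $z'$. Dividing the two results,

$$\lambda_\infty-\lambda_r\le\frac{\int f^HMf\,d\sigma}{\int|f|^2d\sigma}=(1+o(1))\frac{\kappa_i\int|\phi^{(s)}|^2}{(2ND_i)^{2s}}.$$

Since $2N/r\to1$, taking the infimum over $\phi$ gives $\limsup r^{2s}(\lambda_\infty-\lambda_r)\le\Lambda$. With Step 3, this proves (14). ∎

## Appendix C: Proof of Theorem 6

Put $A_*=A+BL_*$, which is Schur stable, and $\epsilon=J-J_*$. Let $(x^0,\hat x^0,u^0)$ be the loop with drops and no watermark. Let $(x^*,\hat x^*)$ be the drop-free loop with no watermark, driven by the same noises. Controllability and $C\ne0$ give $N_0^*\ne0$, so $\lambda_\infty^*>0$.

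*Step 1: View drops as an additive input.* The estimation error is the same in both loops. Completing the square with the drop-free Riccati equation gives the standard identity

$$\epsilon=\mathbb E\|u^0_k-L_*\hat x^0_k\|^2_{\Sigma_*}\ge0. \tag{22}$$

For a zero-mean, square-integrable stationary input $\mathsf u$, let $x^{\mathsf u}$ be the stationary solution of $x_{k+1}=A_*x_k+B\mathsf u_k$. Define

$$\mathcal D(\mathsf u)^2=\lambda_\infty^*\,\mathbb E\|\mathsf u_k\|_{\Sigma_*}^2-\mathbb E|Cx^{\mathsf u}_k|^2.$$

When $\eta\equiv1$, the identities for $(x',u')$ in Lemma 1 need no independence assumption. They show that this quadratic form is nonnegative. Hence $\mathcal D$ is a seminorm on jointly stationary inputs.

Take a watermark with $\mathbb E\|\Delta u_k\|_\Sigma^2=1$, and put $\tilde u=u'-L_*x'$. Then $(x',u')$ is also the drop-free response to $\tilde u$. Applying (7) to both descriptions gives $\mathbb E\|\tilde u_k\|^2_{\Sigma_*}=1$. Therefore

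$$\mathbb E[y_k^Ty'_k]=\lambda_\infty^*-\mathcal D(\tilde u)^2. \tag{23}$$

With (22) and Theorem 3, this proves part 1.

For part 2, fix $\epsilon_0>0$. By part 1 and the convergence $\lambda_r^*\to\lambda_\infty^*$, the claim holds for all pairs with $\epsilon\ge\epsilon_0$ once $r$ is large. So assume $\beta>0$ and $\epsilon<\epsilon_0$, with $\epsilon_0$ small. The constants in $\lesssim$ below do not depend on $\alpha$, $\beta$, $r$ or the watermark.

*Step 2: Bound the frequency and effect of bursts.* The difference $\xi=x^0-x^*=\hat x^0-\hat x^*$ satisfies

$$\xi_{k+1}=A_*\xi_k+B(u_k^0-L_*\hat x_k^0).$$

By (22), $\mathbb E|\xi_k|^2\lesssim\epsilon$. The starred loop is independent of $\eta$, and $u_k^0=0$ when $\eta_k=0$. Hence

$$\pi_0\,\mathbb E|L_*\hat x_k^*|^2\le2\,\mathbb E|u_k^0-L_*\hat x_k^0|^2+2\,\mathbb E|L_*\xi_k|^2\lesssim\epsilon.$$

The drop-free input is nonzero, so $\pi_0\lesssim\epsilon$. In particular $\epsilon>0$, and we may assume $\pi_1\ge1/2$.

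Define

$$Y=\beta\sum_{d\ge0}(1-\alpha)^d(A^d)^TA^d.$$

Up to a null set, $\{\eta_k=0\}$ is the disjoint union of the events

$$E_d=\{\eta_{k-d-1}=1,\ \eta_{k-d}=\dots=\eta_k=0\},\qquad d\ge0.$$

Their probabilities are $\pi_1\beta(1-\alpha)^d$. On $E_d$, the noise $w_{k-d-1}$ contributes $A^dQ(A^d)^T$ to the covariance of $x_k^0$ given $\eta$. Thus

$$\pi_1\operatorname{tr}(YQ)\le\mathbb E[(1-\eta_k)|x_k^0|^2]\le2\pi_0\,\mathbb E|x_k^*|^2+2\,\mathbb E|\xi_k|^2\lesssim\epsilon.$$

Since $Q\succ0$, we get $\|Y\|\lesssim\epsilon$.

On $E_d$ we also have $x'_k=A^dx'_{k-d}$. By (7), $\mathbb E|x'_k|^2\lesssim1$. The Markov property and stationarity now give

$$\mathbb E[(1-\eta_k)|x'_k|^2]=\mathbb E\big[\eta_{k-1}\|x'_k\|_Y^2\big]\lesssim\epsilon. \tag{24}$$

*Step 3: Compare the controllers.* Let $H=A_1^TS_1A_1+L^TUL$. The gain $L$ minimizes this expression, so

$$H\preceq A_*^TS_1A_*+L_*^TUL_*.$$

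Iterating (2) for $i=0$ gives

$$S_0=\sum_{d\ge0}(1-\alpha)^d(A^d)^T(W+\alpha H)A^d.$$

The remainder vanishes because $Y$ is finite. It follows that $\beta\|S_0\|\lesssim\epsilon(1+\|S_1\|)$. Equation (2) for $i=1$ gives

$$S_1-S_*\preceq A_*^T(S_1-S_*)A_*+\beta A^TS_0A.$$

Also $S_1\succeq S_*$. Indeed, $x^TS_1x$ is the expected total cost of a random input sequence for the noise-free plant started at $x$, while $x^TS_*x$ is the minimum over all input sequences.

Stability of $A_*$ now yields $\|S_1-S_*\|\lesssim\epsilon(1+\|S_1-S_*\|)$. For small $\epsilon_0$ this gives $\|S_1-S_*\|\lesssim\epsilon$, and hence

$$\|L-L_*\|+\|\Sigma-\Sigma_*\|\lesssim\epsilon. \tag{25}$$

*Step 4: Compare the optima.* Let $\Delta u$ be an optimal input of order $r$ for the pair $(\alpha,\beta)$, normalized as in Step 1. Put $\bar u_k=\mathbb E[\tilde u_k\mid\Delta u]$. The processes $\bar u$ and $\tilde u-\bar u$ are uncorrelated at all lags, so $\mathcal D(\tilde u)\ge\mathcal D(\bar u)$. Moreover,

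$$\bar u_k-\Delta u_k=(L-L_*)\mathbb E[\eta_kx'_k\mid\Delta u]-L_*\mathbb E[(1-\eta_k)x'_k\mid\Delta u]-\pi_0\Delta u_k.$$

The first and third terms have $L^2$ norm $\lesssim\epsilon$, by (25) and Step 2. For the second, conditional Cauchy–Schwarz and (24) give

$$\mathbb E\big|\mathbb E[(1-\eta_k)x'_k\mid\Delta u]\big|^2\le\pi_0\,\mathbb E[(1-\eta_k)|x'_k|^2]\lesssim\epsilon^2.$$

Hence $\mathcal D(\bar u-\Delta u)\lesssim\epsilon$.

Let $\gamma_r=\lambda_\infty^*-\lambda_r^*$. The input $\Delta u$ has order $r$ and spectral radius at most $\bar\rho$. Theorem 3 for the drop-free pair, together with (25), gives

$$\mathcal D(\Delta u)^2\ge\gamma_r\,\mathbb E\|\Delta u_k\|_{\Sigma_*}^2\ge\gamma_r(1-O(\epsilon)).$$

By the triangle inequality, $\mathcal D(\tilde u)\ge\sqrt{\gamma_r}-c\epsilon$ for a uniform constant $c$. Therefore

$$\mathcal D(\tilde u)^2\ge\gamma_r-2c\epsilon\sqrt{\gamma_r}.$$

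This also holds when $\sqrt{\gamma_r}<c\epsilon$, since the right side is then nonpositive. By (23), $\lambda_r\le\lambda_r^*+2c\epsilon\sqrt{\gamma_r}$. Consequently,

$$(\delta-J)\lambda_r\le(\delta-J_*)\lambda_r^*-\epsilon\big[\lambda_r^*-2c(\delta-J_*)\sqrt{\gamma_r}\big].$$

The bracket does not depend on $(\alpha,\beta)$ and tends to $\lambda_\infty^*>0$. Since $\epsilon>0$, part 2 follows. ∎
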